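# Which Rotations Can Be Interpolated on a Pixel Grid?

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of equivariance of an interpolation based steerable convolution is controlled by an interpolation error $\Delta(g)$. We ask how small a good choice of kernel can make this error, with the grid fixed and no assumption on the image. In the plane, it can be made arbitrarily small on every finite set of rotations. For almost every set of $r$ angles, the best error at kernel radius $N$ is $N^{-2/(r+2)+o(1)}$. In three dimensions, two rotations by $45^\circ$ already force a mean square error that no kernel of any radius can remove. Both lower bounds rest on a geometric theorem: no fundamental domain of $\mathbb Z^d$ is close to a radial set.

## 1 Introduction

Steerable convolutions are equivariant to rigid motions in the continuum, but they are computed on a grid. Kundu and Kondor (2025) pass between the two with a general interpolation kernel. They bound the resulting loss of equivariance in terms of a quantity $\Delta(g)$, which compares moving an interpolated image with interpolating a moved one.

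Their analysis takes the kernel as given, and leaves open whether a better kernel would make $\Delta$ small. Aliasing suggests that it would not. Even sinc interpolation fails at $45^\circ$, because the corners of the frequency square are rotated out of the square. We show that this obstruction can be avoided in the plane for any finite list of angles, while in space it can be unavoidable for just two rotations.

### 1.1 Related Work

Cohen and Welling (2016) obtained exact equivariance for the symmetries of the grid. For other rotations, Karras et al. (2021) suppress aliasing by discarding high frequencies, and Xie et al. (2023) prove error bounds for smooth images that vanish as the grid is refined. We keep all frequencies and a fixed grid. For translations, Aldroubi, Sun and Wang (2011) showed that exact invariance forces a slowly decaying generator.

The correspondence between sampling formulas and fundamental domains goes back to Kluvánek (1965). The closest precursor of our constructions is Elser's fundamental domain of $\mathbb Z^2$ with eightfold symmetry, presented by Damasco, Frettlöh and Loquias (2013). Together with Lemma 1 below, it gives Theorem 1 for multiples of $45^\circ$. Kolountzakis (1997) and Han and Wang (2001) constructed common fundamental domains of several lattices, without invariance. We borrow from the former the idea of placing small pieces by simultaneous approximation.

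Jackson and Mauldin (2002) solved the Steinhaus problem in the plane, and we use their theorem. Kolountzakis and Wolff (1999) excluded measurable Steinhaus sets for $d\ge3$, and hence exactly radial fundamental domains. We need a version that is stable under errors of small measure and includes $d=2$. Our contrast between the plane and space has the same source as in the Banach–Ruziewicz problem, namely amenability on one side and a spectral gap on the other.

### 1.2 Main Contribution

We prove that every finite set of planar rotations, combined with all translations, can be interpolated with arbitrarily small error (Theorem 1). We determine the optimal exponent for generic angles (Theorem 2). We then show that fundamental domains stay a fixed distance from radial sets (Theorem 3), and deduce an error floor for every set of rotations with a spectral gap (Theorem 4). All proofs are in the appendices.

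## 2 The Interpolation Error

Throughout, $d\ge2$. We write $B_\varrho$ for the ball of radius $\varrho$ about the origin, $|E|$ for Lebesgue measure, $\triangle$ for symmetric difference, and $e(t)=e^{2\pi it}$.

### 2.1 Kernels

**Definition 1.** A *kernel* is a function $\mathcal I(x,y)=\varphi(x-y)$ on $\mathbb R^d\times\mathbb Z^d$, where $\varphi$ is real and Borel, $\varphi(0)=1$, $\varphi$ vanishes on $\mathbb Z^d\setminus\{0\}$, and
$$\Lambda:=\sup_x\sum_{y\in\mathbb Z^d}|\varphi(x-y)|<\infty .$$
It interpolates an image $f$ by $\mathcal I[f](x)=\sum_y\varphi(x-y)f(y)$. Put $m(\xi)=\int\varphi(x)e(-\xi\cdot x)\,dx$. The kernel has *radius $N$* if $\varphi$ vanishes outside $B_N$. It is *positive definite* if $\varphi$ is continuous and $m\ge0$.

These are the measurable kernels of Kundu and Kondor that reproduce the pixel values. Some such normalization is needed to exclude $\varphi=0$. Linear interpolation is positive definite.

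**Definition 2.** For a rigid motion $g=(t,R)$, acting by $gx=Rx+t$, let
$$D_g(x,y)=\mathcal I(gx,y)-\sum_{z\in\mathbb Z^d}\mathcal I(x,z)\,\mathcal I(gz,y),$$
$$\Delta(g)=\sup_{x,y}|D_g(x,y)|,\qquad \mathcal E(g)=\sup_x\sum_y|D_g(x,y)|^2 .$$
For $S\subset \mathrm{SO}(d)$, let $\Delta(S)$ and $\mathcal E(S)$ be the suprema over all $t\in\mathbb R^d$ and $R\in S\cup\{I\}$.

The quantity $\Delta$ is the one introduced by Kundu and Kondor. Its companion $\mathcal E$ is the largest mean square error on an image of white noise. Since $\sum_y|D_g(x,y)|\le\Lambda+\Lambda^2$,
$$\Delta^2\le\mathcal E\le\Lambda(1+\Lambda)\Delta. \tag{1}$$

### 2.2 Fourier Transform

Define
$$\delta(R)=1-\int m(\zeta)m(R\zeta)\,d\zeta,$$
$$J(R)=\int|m(R\zeta)|^2\Big(|1-m(\zeta)|^2+\sum_{k\in\mathbb Z^d\setminus\{0\}}|m(\zeta+k)|^2\Big)d\zeta .$$

**Proposition 1.** *Every kernel satisfies $|\delta(R)|\le\sup_t\Delta(t,R)$ and $J(R)\le\sup_t\mathcal E(t,R)$. A positive definite kernel also satisfies $\Delta(t,R)\le2\delta(R)$ and $\mathcal E(t,R)\le4\delta(R)$.*

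Let $\Delta_N(S)$ be the infimum of $\Delta(S)$ over positive definite kernels of radius $N$. Let $\mathcal E_N(S)$ be the infimum of $\mathcal E(S)$ over all kernels of radius $N$. By Proposition 1,
$$\mathcal E_N(S)\le4\Delta_N(S).$$
We prove upper bounds for $\Delta_N$ and lower bounds for $\mathcal E_N$, so each bound applies to both.

**Remark 1.** Call a measurable set $E$ a *packing* if its integer translates are disjoint. Lemmas 1 and 2 show that good kernels correspond to packings of measure nearly one that are nearly invariant under $S$, through $m\approx1_E$. Such a set selects one alias for each frequency. Sinc interpolation selects the smallest alias, but a kernel is free to select others.

### 2.3 Loss of Equivariance

The filters of Kundu and Kondor have the form $K(y)=\sum_{p\in P}W_p\,\mathcal I(p,y)$, where $P$ is a finite polar grid and the $W_p$ are matrices. They act by $[K\star f](x)=\sum_yK(y)f(x+y)$. Put $T_gf(z)=\mathcal I[f](gz)$. Input and output features transform by $g^{-1}\cdot f=\rho_1(R)^\dagger T_gf$ and $g\cdot f'=\rho(R)T_{g^{-1}}f'$, where $\rho_1$ and $\rho$ are unitary representations.

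**Proposition 2.** *Suppose the kernel is positive definite, $RP=P$, and $W_{Rp}=\rho(R)W_p\rho_1(R)^\dagger$. Then for every $g=(t,R)$ and $x\in\mathbb Z^d$,*
$$\big\|g\cdot[K\star g^{-1}\cdot f](x)-[K\star f](x)\big\|_2\le4\delta(R)\sum_p\|W_p\|\sum_y\|f(y)\|_2 .$$

For their planar filters with $n_a$ angular samples, the hypotheses on $P$ and $W_p$ hold at all multiples of $2\pi/n_a$. Unlike the constant in their general bound, the constant here does not depend on the kernel.

## 3 Rotations in Two Dimensions

**Theorem 1.** *For every finite $S\subset\mathrm{SO}(2)$, we have $\Delta_N(S)\to0$ as $N\to\infty$.*

The rate depends on the number of independent angles.

**Theorem 2.** *Let $S$ consist of the rotations by $\theta_1,\dots,\theta_r$, where $r\ge0$, together with a cyclic rotation group whose order is a power of two. Let $N\ge2$.*

*(a) If $e^{i\theta_1},\dots,e^{i\theta_r}$ are algebraically independent, then*
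$$\Delta_N(S)\le C\,(\log N/N)^{2/(r+2)}.$$

*(b) If $0\le\epsilon<1$, $c>0$, and $\operatorname{dist}(j\cdot\theta,2\pi\mathbb Z)\ge c|j|^{-r-\epsilon}$ for all nonzero $j\in\mathbb Z^r$, then*
$$\mathcal E_N(S)\ge c'N^{-2/((r+2)(1-\epsilon))}.$$

*The positive constants $C,c'$ do not depend on $N$. For almost every $\theta$, both $\Delta_N(S)$ and $\mathcal E_N(S)$ equal $N^{-2/(r+2)+o(1)}$.*

**Remark 2.** For sixteen equally spaced orientations, the best error lies between $c'/N$ and $C\log N/N$. For the golden angle it lies between $c'N^{-2/3}$ and $C(\log N/N)^{2/3}$, since the Gelfond–Schneider theorem gives the hypothesis of (a). For any fixed $\varrho<1/2$, the kernels in (a) can be chosen with $m\to1$ inside $B_\varrho$. They therefore agree in the limit with sinc interpolation on these frequencies.

## 4 Rotations in Three Dimensions

A set is *radial* if it is a union of spheres centered at the origin. The following result underlies all our lower bounds, including Theorem 2(b).

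**Theorem 3.** *For every $d\ge2$ there is $c_d>0$ such that every packing $E\subset\mathbb R^d$ and every measurable radial set $A$ satisfy*
$$1-|E|+|E\triangle A|\ge c_d .$$

No boundedness or regularity is assumed. The difficult case is a set $A$ made of many thin, distant shells, whose overlaps modulo $\mathbb Z^d$ might all be concentrated on a set of small measure.

We say that $S\subset\mathrm{SO}(d)$ has *spectral gap* $\kappa>0$ if some probability measure $\nu$ on $S$ satisfies
$$\int\|f\circ R-f\|_2^2\,d\nu(R)\ge\kappa\|f\|_2^2$$
for all $f\in L^2(\mathbb S^{d-1})$ of mean zero.

**Theorem 4.** *If $S$ has spectral gap $\kappa$, then every kernel satisfies $\mathcal E(S)\ge c\kappa$, where $c>0$ depends only on $d$. Hence $\Delta(S)\ge c\kappa/(\Lambda+\Lambda^2)$, and $\Delta(S)\ge c\kappa/4$ for positive definite kernels. This applies to*

*(a) $S=\mathrm{SO}(d)$, for every $d\ge2$;*

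*(b) every finite $S\subset\mathrm{SO}(3)$ with algebraic entries that generates a dense subgroup, and in particular the two rotations by $45^\circ$ about the $y$ and $z$ axes.*

**Remark 3.** Part (a) shows that Theorem 1 does not extend to all planar rotations at once. Either of the two rotations in (b) is harmless alone: apply Lemma 1 to the product of a planar packing from Theorem 1 with an interval.

**Remark 4.** Kundu and Kondor test on sixteen orientations for Fashion MNIST, and on Euler angles in steps of $45^\circ$ for ModelNet10. The first set falls under Theorem 2 and the second under Theorem 4. We do not claim that this accounts for the accuracies they observe.

## 5 Conclusion

On a fixed grid, the interpolation error for finitely many planar rotations can be made arbitrarily small, and for generic angles we found the exact exponent. In space, two rotations can make this impossible.

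Our results are theoretical. The kernels use very high frequencies, and we have not tested them in a network. We have not computed $c_d$ or determined the rate for angles such as $30^\circ$. Nor have we shown that every finite subset of $\mathrm{SO}(3)$ without a spectral gap admits small error.

## References

- A. Aldroubi, Q. Sun and H. Wang. Uncertainty principles and Balian–Low type theorems in principal shift-invariant spaces. *Appl. Comput. Harmon. Anal.*, 2011.
- J. Bourgain and A. Gamburd. A spectral gap theorem in SU(d). *J. Eur. Math. Soc.*, 2012.
- T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.
- J. Damasco, D. Frettlöh and M. Loquias. Highly symmetric fundamental domains for lattices in $\mathbb R^2$ and $\mathbb R^3$. arXiv:1305.1798, 2013.
- D. Han and Y. Wang. Lattice tiling and the Weyl–Heisenberg frames. *Geom. Funct. Anal.*, 2001.
- S. Jackson and R. D. Mauldin. On a lattice problem of H. Steinhaus. *J. Amer. Math. Soc.*, 2002.
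- J. Kahn. Asymptotically good list-colorings. *J. Combin. Theory Ser. A*, 1996.
- D. Kang, T. Kelly, D. Kühn, A. Methuku and D. Osthus. Graph and hypergraph colouring via nibble methods: a survey. arXiv:2106.13733, 2021.
- T. Karras et al. Alias-free generative adversarial networks. *NeurIPS*, 2021.
- I. Kluvánek. Sampling theorem in abstract harmonic analysis. *Mat.-Fyz. Časopis*, 1965.
- M. Kolountzakis. Multi-lattice tiles. *Int. Math. Res. Not.*, 1997.
- M. Kolountzakis and T. Wolff. On the Steinhaus tiling problem. *Mathematika*, 1999.
- S. Kundu and R. Kondor. A geometric approach to steerable convolutions. arXiv:2510.18813, 2025.
- D. Ornstein and B. Weiss. Ergodic theory of amenable group actions. I. *Bull. Amer. Math. Soc.*, 1980.
- O. Robert and P. Sargos. Three-dimensional exponential sums with monomials. *J. Reine Angew. Math.*, 2006.
- Q. Xie, Q. Zhao, Z. Xu and D. Meng. Fourier series expansion based filter parametrization for equivariant convolutions. *IEEE TPAMI*, 2023.

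## A Proofs

The proofs use Lemmas 1–3 of Appendix B and the published results stated in Appendix C.

### A.1 Proof of Proposition 1

We have $D_g(x,y)=d_x(gx-y)$, where
$$d_x(u)=\varphi(u)-\sum_z\varphi(x-z)\,\varphi\big(u-R(x-z)\big).$$
Since $\varphi\in L^1\cap L^\infty$, we may take Fourier transforms:
$$\widehat{d_x}(R\zeta)=m(R\zeta)\big(1-s_x(\zeta)\big),\qquad s_x(\zeta):=\sum_z\varphi(x-z)\,e\big(-\zeta\cdot(x-z)\big).$$
As a periodic function of $x$, $s_x(\zeta)$ has Fourier coefficients $m(\zeta+k)$.

The mean of $d_x(0)$ over $x\in[0,1]^d$ is $1-\int\varphi(w)\varphi(-Rw)\,dw=\delta(R)$. This gives the first inequality. The mean of $\sum_y|D_g(x,y)|^2$ over $t\in[0,1]^d$ is $\|d_x\|_2^2$, whose mean over $x$ is $J(R)$ by Parseval. This gives the second.

For a positive definite kernel, $m$ is integrable. Poisson summation gives, for each $x$ and almost every $\zeta$,
$$\sum_km(\zeta+k)=1,\qquad s_x(\zeta)=\sum_km(\zeta+k)e(k\cdot x).$$
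Therefore
$$|s_x(\zeta)|\le1,\qquad|1-s_x(\zeta)|\le2\big(1-m(\zeta)\big). \tag{2}$$
Since $\delta(R)=\int m(R\zeta)(1-m(\zeta))\,d\zeta$, Fourier inversion gives $|d_x|\le2\delta(R)$. By Parseval, and Cauchy–Schwarz with the weights $m(\xi+k)$,
$$\sum_y|d_x(u-y)|^2\le\int m(R\zeta)\,|1-s_x(\zeta)|^2d\zeta\le4\delta(R).\qquad∎$$

### A.2 Proof of Proposition 2

Write $T_p$ for $T_{(p,I)}$. Then $K\star f=\sum_pW_pT_pf$, so the difference to be bounded is
$$\sum_pW_{Rp}\,(T_{g^{-1}}T_pT_g-T_{Rp})f.$$
Interpolating the wave $e(\zeta\cdot z)$ at $x$ gives $e(\zeta\cdot x)s_x(\zeta)$. Hence the $(x,y)$ entry of the operator in parentheses is
$$\int m(R\zeta)\,e\big(R\zeta\cdot(x+Rp-y)\big)\big(s_p(\zeta)s_{g^{-1}x}(\zeta)-1\big)\,d\zeta .$$
By (2), its modulus is at most $4\delta(R)$. ∎

### A.3 Proof of Theorem 1

Identify $\mathbb R^2$ with $\mathbb C$, the grid with $\mathbb Z[i]$, and rotations with unit complex numbers. Fix a small $\epsilon>0$.

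**A nearly invariant set of rotations.** Let $H$ be the group generated by $S$ and $i$, and let $H_0=H\cap\mathbb Q(i)\cong\langle i\rangle\times\mathbb Z^b$. Lift a large box in the finitely generated abelian group $H/H_0$. This gives a set $\Psi\subset H$ of $n$ elements in distinct cosets of $H_0$ such that, for each $s\in S$, all but $\epsilon n$ elements $\psi\in\Psi$ satisfy $s\psi\in H_0\Psi$.

Let $\Phi_0=\langle i\rangle\times\{0,\dots,l-1\}^b$, a set of coset representatives for the subgroup $H_1=l\mathbb Z^b$ of $H_0$. For large $l$, the set $\Phi=\Phi_0\Psi$ satisfies
$$\Phi=-\Phi,\qquad\#(s\Phi\setminus\Phi)\le2\epsilon\,\#\Phi\quad(s\in S). \tag{3}$$

Let $\Omega$ be the complement in $\mathbb C$ of the countable field $\mathbb Q(H)$. Call $F\subset\Omega$ *independent* if the points $\gamma\xi$, for $(\gamma,\xi)\in\Phi\times F$, are distinct modulo $\mathbb Z[i]$. We claim that, for large $\varrho$, every finite $Q\subset\Omega\cap B_\varrho$ has an independent subset of size at least
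$$\frac{1-3\epsilon}{\#\Phi\,|B_\varrho|}\,\#Q. \tag{4}$$

**The rational rotations.** Let $\Gamma$ be the sum and $\Gamma_0$ the intersection of the lattices $\gamma^{-1}\mathbb Z[i]$, $\gamma\in\Phi_0$. Both are lattices. Put $V=[\mathbb Z[i]:\Gamma_0]$. Intersecting the set of Theorem C1 with $\Gamma$ gives a common set $\mathcal T$ of coset representatives for all the $\gamma^{-1}\mathbb Z[i]$ in $\Gamma$.

Partition $\Omega$ into *classes* $H_0\xi+\mathbb Q(i)$. Each class is the disjoint union of the levels $h\xi+\mathbb Q(i)$, $h\in H_0$. Construct a random set $U$, independently on different classes, as follows. Keep the levels with $h$ in a uniformly random coset of $H_1$. In each coset of $\Gamma$ within a kept level, take a uniformly random translate of $\mathcal T+\Gamma_0$. Only finitely many of these choices will matter. Every point belongs to $U$ with probability $p=1/(V\,\#\Phi_0)$.

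For $u,u'\in U$ and $\gamma,\gamma'\in\Phi_0$,
$$\gamma u\equiv\gamma'u'\pmod{\mathbb Z[i]}\quad\Longrightarrow\quad\gamma=\gamma',\quad u\equiv u'\pmod{\Gamma_0}. \tag{5}$$
Indeed, $u$ and $u'$ lie in one class, and comparing levels gives $\gamma=\gamma'$. Then $u-u'\in\gamma^{-1}\mathbb Z[i]$, and the choice of $\mathcal T$ gives the rest.

**The remaining rotations.** Form a multi-hypergraph with vertex set $U/\Gamma_0$. Each $\xi\in\Omega\cap B_\varrho$ with $\Psi\xi\subset U$ gives the edge $\{\psi\xi+\Gamma_0:\psi\in\Psi\}$. The points $\psi\xi$ lie in distinct classes, so $\xi$ gives an edge with probability $p^n$. By (5), every matching is an independent set. Two distinct vertices lie in at most $n^2$ edges, because $\psi^{-1}\Gamma_0\cap\psi'^{-1}\Gamma_0=\{0\}$ for $\psi\ne\psi'$.

Fix $x\in\Omega$ and $\psi\in\Psi$. As $\varrho\to\infty$, there are $(1+o(1))|B_\varrho|/V$ points $\xi\in B_\varrho$ with $\psi\xi\in x+\Gamma_0$, uniformly in $x$. For these $\xi$ and all $\psi'\ne\psi$, the points $\psi'\xi$ lie in pairwise distinct classes. This follows from $x\notin\mathbb Q(H)$ and the fact that no ratio of distinct elements of $\Psi$ lies in $\mathbb Q(i)$.

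The degree of $x+\Gamma_0$ is thus at most a sum of $n$ binomial variables with success probability $p^{n-1}$. By Chebyshev's inequality, it exceeds
$$D=(1+\epsilon)\,n\,p^{n-1}|B_\varrho|/V$$
with probability $o(1)$. Delete all edges at vertices of degree above $D$. For large $\varrho$, each $\xi\in Q$ gives a surviving edge with probability at least $(1-\epsilon)p^n$. In some outcome, at least $(1-\epsilon)p^n\#Q$ of them do. By Theorem C2, a proportion at least $1/((1+\epsilon)D)$ of these edges forms a matching. This proves (4).

**Passing to a measurable set.** Join two points of $\Omega\cap B_\varrho$ if they do not form an independent pair. This graph has bounded degree, and its edges lie in orbits of the countable solvable group $\mathbb Q(H)\rtimes H$. By Theorem C3, deleting a set of measure at most $\epsilon|B_\varrho|$ leaves only finite components.

In each component take the lexicographically first independent set of maximum size, and let $F$ be their union. The group preserves measure, so (4) gives $|F|\ge(1-4\epsilon)/\#\Phi$.

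Thus $E=\Phi F$ is a bounded packing with $|E|\ge1-4\epsilon$. By (3), $E=-E$ and $|sE\setminus E|\le2\epsilon$ for $s\in S$. Lemma 1 and the continuity of translation in $L^1$ give $\limsup_N\Delta_N(S)\le12\epsilon$. ∎

### A.4 Proof of Theorem 2(a)

Enlarging the cyclic group if necessary, let its order be $q\ge4$, and put $\omega=e^{2\pi i/q}$. For $n\ge1$ let
$$\Phi=\{\omega^ae^{ij\cdot\theta}:0\le a<q/4,\ j\in\{0,\dots,n-1\}^r\},\qquad M=\#\Phi=qn^r/4 .$$
Since $[\mathbb Q(\omega):\mathbb Q(i)]=q/4$, the elements of $\Phi$ are linearly independent over $\mathbb Q(i)$. By Kronecker's theorem, the points $(\gamma\xi)_{\gamma\in\Phi}$, $\xi\in\mathbb C$, are dense in $(\mathbb C/\mathbb Z[i])^\Phi$.

Fix $0<\varrho<1/2$ and let $W=(0,\frac12)^2\setminus B_\varrho$. Cut $W$ by rays into sectors whose areas are multiples of $|W|/M$ and comparable to $M^{-1/2}$. Cut these by concentric circles into cells of area $|W|/M$. We obtain cells $W_\gamma$, $\gamma\in\Phi$, each bounded by $O(1)$ curves of length $O(M^{-1/2})$.

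**Filling every cell with the same list of squares.** In the grid $2^{-j}\gamma\mathbb Z[i]$, the squares contained in $W_\gamma$ have total area at least
$$\big(|W|/M-C_02^{-j}M^{-1/2}\big)_+ ,$$
where $C_0\ge1$ depends only on $\varrho$. Round this number down to a multiple $V_j$ of $4^{-j}$. Then $V_0=0$, the $V_j$ are nondecreasing, and $|W|/M-V_j\le C2^{-j}M^{-1/2}$.

For $j=1,\dots,\lceil\log_2N\rceil$, select $4^j(V_j-V_{j-1})$ new squares of side $2^{-j}$ in each cell. This is possible because the grids are nested. Each stage adds perimeter $O(M^{-1/2})$ per cell. The list of sizes does not depend on $\gamma$, so the selected squares are $c_{\gamma,\nu}+\gamma Q_\nu$, where the $Q_\nu$ are open axis-parallel squares centered at $0$.

**Assembling the packing.** Let $Q'_\nu=(1-1/N)Q_\nu$. By density, choose $\xi_\nu$ so that $\gamma(\xi_\nu+Q'_\nu)$ lies in $c_{\gamma,\nu}+\gamma Q_\nu$ modulo $\mathbb Z[i]$, for all $\gamma\in\Phi$. The sets $B_\varrho,W,iW,-W,-iW$ are disjoint modulo $\mathbb Z[i]$. Hence
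$$E=B_\varrho\cup\bigcup_{a=0}^3\ \bigcup_{\gamma\in\Phi}\ \bigcup_\nu i^a\gamma(\xi_\nu+Q'_\nu)$$
is a bounded packing. It satisfies
$$\omega E=E,\qquad|e^{i\theta_l}E\setminus E|\le1/n\quad(1\le l\le r),\qquad1-|E|\le CM^{1/2}/N.$$
Its perimeter is at most $CM^{1/2}\log N$, so $|E\setminus(E+h)|\le C|h|M^{1/2}\log N$. Lemma 1 gives
$$\Delta_N(S)\le C\big(1/n+n^{r/2}\log N/N\big).$$
Take $n=\lceil(N/\log N)^{2/(r+2)}\rceil$. ∎

### A.5 Proof of Theorem 3

Suppose there is a sequence of pairs $(E,A)$ with $1-|E|+|E\triangle A|\to0$. All limits below are along this sequence. We may take the sets to be Borel and enlarge $E$ to a fundamental domain. Let
$$\mathcal O=\{\zeta\in A:\zeta+k\in A\text{ for some }k\in\mathbb Z^d\setminus\{0\}\}.$$
Each point of $\mathcal O\cap E$ is congruent to a point of $A\setminus E$. Hence $|\mathcal O|\le2|A\setminus E|\to0$.

**Part of $A$ escapes to infinity.** Fix an interval $G\subset[0.51,\infty)$ of length $1/2$. For $|k|=1$, the density in the bipolar formula (8) is bounded below on $G\times G$. Since $|\mathcal O|\to0$, the set of radii of $A$ in $G$ has length tending to zero. Also $|B_{0.51}|<0.82$ and $|A|\to1$. We can therefore choose radii $L\to\infty$ and radial sets $A_1\subset A\setminus B_L$ with $|A_1|=1/10$.

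**A collar around this part.** Identify radial sets with subsets of the line through the volume coordinate $v=|B_{|\xi|}|$. Let
$$X=\{v:|A_1\cap[v,v+h]|>h/20\text{ for some }h>0\}.$$
By the rising sun lemma (Theorem C6), $|X|=2$. Every admissible $h$ is less than $2$, so eventually $X$ avoids $B_{L-1}$. Moreover, each $\xi\in X$ has a length $\ell>0$, uniformly $o(1)$, such that
$$\text{the radii of }A\text{ fill at least }1/40\text{ of }[\,|\xi|,|\xi|+\ell\,]. \tag{6}$$

**Exceptional points.** We will choose small constants $b_0,\sigma,\tau>0$ in this order. Let $Z$ consist of those $\zeta\in E$ for which one of the following holds:

- $\zeta\notin A\setminus B_{b_0}$;
- on the sphere of radius $|\zeta|$ about the origin, some cap centered at $\zeta$ has a proportion at least $\tau$ in $\mathcal O$.

The Hardy–Littlewood weak type inequality, applied on each sphere, gives
$$|Z|\le|E\setminus A|+|B_{b_0}|+C|\mathcal O|/\tau=|B_{b_0}|+o(1).$$

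For $\xi\in X$, let $\zeta=\xi+k$ be its representative in $E$, and let $\phi$ be the angle between $\xi$ and $\zeta$. With $P_\sigma$ as in Lemma 3, we discard three subsets of $X$.

1. The points with $k=0$ have measure at most $|E|=1$.
2. The points with $\zeta\in Z$ have measure $\int_Z\sum_k1_X(\zeta-k)\,d\zeta$. By Cauchy–Schwarz and Lemma 3, this is at most $|Z|^{1/2}(|X|+P_1(X,X))^{1/2}\le C|Z|^{1/2}$. For small $b_0$ it is eventually below $1/4$.
3. The remaining points with $\sin\phi\le\sigma$ have measure at most $P_\sigma(X,A\setminus B_{b_0})$. For small $\sigma$ this is eventually below $1/4$, again by Lemma 3.

Since $|X|=2$, some $\xi\in X$ has $k\ne0$, $\zeta\notin Z$ and $\sin\phi>\sigma$.

**A transversal crossing.** Take $\ell$ from (6), and consider the cap of radius $4\ell/\sigma$ centered at $\zeta$. On it, the function $F(\zeta')=|\zeta'-k|$ has $F(\zeta)=|\xi|$, and its gradient at $\zeta$ has length $\sin\phi$. The radius of the cap tends to zero, while $|\zeta|\ge b_0$ and $|\xi|\ge1$. Thus projection onto the tangent plane has Jacobian $1+o(1)$, and in these coordinates $\nabla F$ is constant up to $o(1)$.

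Consider a chord parallel to $\nabla F(\zeta)$ that passes within $2\ell/\sigma$ of the center. Its half-length is at least $3\ell/\sigma$. Along it, $F$ has derivative between $\sigma/2$ and $2$, and $F=|\xi|+o(\ell)$ at its midpoint. So $F$ sweeps out the interval in (6), and $\zeta'-k\in A$ on a part of the chord of length at least $\ell/80$.

These points lie in $\mathcal O$, because the whole sphere through $\zeta$ lies in $A$. Hence $\mathcal O$ occupies a proportion at least $c\sigma$ of the cap, where $c>0$ depends only on $d$. With $\tau=c\sigma$, this contradicts $\zeta\notin Z$. ∎

### A.6 Proof of Theorem 4

For a packing $E$, let $w$ be the average of $1_E$ over rotations, and let $A=\{w>1/2\}$. Then
$$|E\triangle A|=\int\min(w,1-w)\le2\int w(1-w)=2\|1_E-w\|_2^2.$$
Theorem 3 therefore gives
$$c_d\le1-|E|+2\|1_E-w\|_2^2=1-|E|+\int_{\mathrm{SO}(d)}|RE\triangle E|\,dR. \tag{7}$$

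Let $\eta=\mathcal E(S)$. Since $\kappa\le4$, we may assume $\eta\le1$. Take $E$ from Lemma 2. Applying the spectral gap on each sphere gives $\kappa\|1_E-w\|_2^2\le C\eta$. Thus $c_d\le C\sqrt\eta+C\eta/\kappa$, and so $\eta\ge c\kappa$. The bounds on $\Delta$ follow from (1) and Proposition 1.

In (a), Haar measure gives $\kappa=2$. In (b), lifts of $S$ to $\mathrm{SU}(2)$ have algebraic entries and generate a dense subgroup, so Theorem C4 applies. Finally, a proper closed subgroup of $\mathrm{SO}(3)$ either preserves a line or has only elements of order at most five. Two rotations of order eight about different axes therefore generate a dense subgroup. ∎

### A.7 Proof of Theorem 2(b)

Take a kernel of radius $N$ and a number $\eta>0$ with $\eta\ge\mathcal E(S)$. Fix a small constant $c_1$. We may assume that $\eta$ is small, and in particular that $\lambda:=c_1\eta^\epsilon\ge\eta$. Put
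$$n=\lceil\lambda/\eta\rceil,\qquad\ell=\lambda/(\eta N),\qquad\Theta=\{j\cdot\theta:j\in\{0,\dots,n-1\}^r\}.$$
The points of $\Theta$ are $\sigma$-separated modulo $2\pi$, where $\sigma=c_2n^{-r-\epsilon}\le1$. Write $R_t$ for rotation by $t$. By subadditivity, the packing $E$ of Lemma 2 satisfies
$$|R_tE\triangle E|\le C\lambda\quad(t\in\Theta),\qquad|(E+h)\triangle E|\le C\lambda\quad(|h|\le5\ell).$$
Here and below, $C$ does not depend on $c_1$.

Suppose that $n^r\ell^2\ge1$, and let $\varrho=4\ell/\sigma$. For $|\xi|\ge\varrho$, the discs $R_t\xi+B_\ell$, $t\in\Theta$, are disjoint and have total area at least $\pi$. Since $|E|\le1$, at least half of the pairs $(t,h)\in\Theta\times B_\ell$ satisfy $R_t\xi+h\notin E$. For each fixed pair, the points $\xi\in E$ with this property have measure at most $C\lambda$. Hence $|E\setminus B_\varrho|\le C\lambda$.

For $\xi\in B_\varrho$ and $|s|\le\sigma$, we have $\xi+B_\ell\subset R_s\xi+B_{5\ell}$. Comparing $1_E(\xi)$ and $1_E(R_s\xi)$ with the value of $1_E$ at a uniform point of $\xi+B_\ell$ gives
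$$\int_{B_\varrho}|1_E(\xi)-1_E(R_s\xi)|\,d\xi\le26\sup_{|h|\le5\ell}|(E+h)\triangle E|\le C\lambda .$$

Thus $|R_tE\triangle E|\le C\lambda$ for all $t\in\Theta+[-\sigma,\sigma]$, a set of length at least $c_2n^{-\epsilon}$. By Raikov's inequality (Theorem C6), every angle is a sum of at most $Cn^\epsilon$ elements of this set. Since $n\le2/\eta$, we obtain $|R_tE\triangle E|\le Cc_1$ for all $t$. For small $c_1$ and $\eta$, this contradicts (7).

Therefore $n^r\ell^2<1$. It follows that $(c_1\eta^{\epsilon-1})^{r+2}<N^2$, which proves (b).

Almost every $\theta$ satisfies the hypothesis of (a), and by Borel–Cantelli that of (b) for every $\epsilon\in(0,1)$. This proves the last assertion of the theorem. ∎

## B Technical Lemmas

Fix an even Schwartz probability density $\chi$ whose Fourier transform is supported in $B_1$, and put $\chi_N(h)=N^d\chi(Nh)$.

**Lemma 1.** *Let $E=-E$ be a bounded packing. There is a smooth positive definite kernel of radius $N$ such that, for all $(t,R)$,*
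$$\tfrac12\Delta(t,R)\le1-|E|+|RE\setminus E|+2\int|E\setminus(E+h)|\,\chi_N(h)\,dh .$$

*Proof.* Let $E'=E\cup\big([-\frac12,\frac12]^d\setminus(E+\mathbb Z^d)\big)$ and $m=1_{E'}*\chi_N$. Then $m$ is even and nonnegative, and $\sum_km(\cdot+k)=1$. Its inverse Fourier transform is thus a smooth positive definite kernel of radius $N$. We have
$$\int m(\zeta)m(R\zeta)\,d\zeta\ge\iint|R(E+h)\cap(E+h')|\,\chi_N(h)\chi_N(h')\,dh\,dh' .$$
The intersection has measure at least $|RE\cap E|-|E\setminus(E+h)|-|E\setminus(E+h')|$. Now apply Proposition 1. ∎

**Lemma 2.** *If a kernel satisfies $\mathcal E(S)\le\eta\le1$, there is a packing $E$ with*
$$|E|\ge1-C\sqrt\eta,\qquad|RE\triangle E|\le C\eta\quad(R\in S).$$
*If the kernel has radius $N$, then also $|(E+h)\triangle E|\le C\eta(1+N|h|)$ for all $h$. The constant $C$ is absolute.*

*Proof.* Let $E_0=\{|m|>1/2\}$. Outside $E_0$ we have $|1-m|\ge1/2$. The bounds $J(I),J(R)\le\eta$ from Proposition 1 therefore give
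$$\|m-1_{E_0}\|_2^2\le4\eta,\qquad\sum_{k\ne0}|E_0\cap(E_0+k)|\le16\eta,\qquad|R^{-1}E_0\setminus E_0|\le16\eta .$$
Let $E=E_0\setminus\bigcup_{k\ne0}(E_0+k)$. This is a packing with $|RE\triangle E|\le C\eta$ and $\|m-1_E\|_2\le6\sqrt\eta$. By (1) and Proposition 1, $|1-\int m^2|\le\sqrt\eta$. Hence $|E|\ge1-C\sqrt\eta$.

Let $\partial_hf=f(\cdot+h)-f$. Any indicator function satisfies $|\partial_h1_E|\le|\partial_h^21_E|$ pointwise. If the kernel has radius $N$ and $|h|\le1/(4\pi N)$, Plancherel gives $\|\partial_h^2m\|_2\le\frac12\|\partial_hm\|_2$. Consequently
$$\|\partial_h1_E\|_2\le\tfrac12\|\partial_h1_E\|_2+5\|m-1_E\|_2 ,$$
so $|(E+h)\triangle E|\le C\eta$. Larger $h$ follow by subadditivity. ∎

For $k\ne0$, let $a=|\xi|$ and $b=|\xi+k|$, and let $\phi$ be the angle between $\xi$ and $\xi+k$. The gradients of $a$ and $b$ are unit vectors at angle $\phi$, and $\xi$ has distance $ab\sin\phi/|k|$ from the line $\mathbb Rk$. Lebesgue measure therefore pushes forward to
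$$|\mathbb S^{d-2}|\Big(\frac{ab\sin\phi}{|k|}\Big)^{d-2}\frac{da\,db}{\sin\phi}\qquad\text{on }|a-b|<|k|<a+b, \tag{8}$$
where $|\mathbb S^{d-2}|$ is the surface measure of the unit sphere and $|\mathbb S^0|=2$. For radial sets $X,Y$ define
$$P_\sigma(X,Y)=\sum_{k\in\mathbb Z^d\setminus\{0\}}\big|\{\xi\in X:\xi+k\in Y,\ \sin\phi\le\sigma\}\big| .$$

**Lemma 3.** *Fix $b_0>0$ and $0<\sigma_0\le1$. Let $X,Y$ be radial sets of measure at most $2$ that avoid $B_L$ and $B_{b_0}$ respectively. As $L\to\infty$,*
$$P_{\sigma_0}(X,Y)\le C\sigma_0+o(1),$$
*uniformly in $X$ and $Y$, where $C$ depends only on $d$.*

*Proof.* By the law of cosines, $\sin\phi\le\sigma$ implies that, for one choice of sign,
$$\big||k|^2-(a\pm b)^2\big|\le2ab\sigma^2. \tag{9}$$

**The case $d\ge3$.** The density (8) is at most $C(ab)^{d-2}|k|^{2-d}$. Theorem C5(a) and partial summation give $\sum_{0<|k|\le t}|k|^{2-d}=ct^2+O(1+t^{1/2})$. Summing the density over the $k$ allowed by (9), we get at most
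$$C(ab)^{d-1}\Big(\sigma_0^2+\frac{(a+b)^{1/2}}{ab}\Big).$$
The last fraction is $o(1)$ for $a\ge L$ and $b\ge b_0$. Integration over the radii of $X$ and $Y$ proves the claim.

**The case $d=2$.** The density is now $2/\sin\phi$, which is unbounded. Split the radii into dyadic ranges $a\in[\alpha,2\alpha)$ and $b\in[\beta,2\beta)$. By symmetry assume $\beta\le\alpha$, so that $\alpha\ge L/2$ and $\beta\ge b_0/2$. The corresponding sets of radii $X',Y'\subset\mathbb R$ have $|X'|\le1/\alpha$ and $|Y'|\le1/\beta$.

Let $n_\sigma(a,b)$ count the $k$ in the range of (8) with $\sin\phi\le\sigma$, and put
$$Q_\sigma=\sigma^{-1}\iint_{X'\times Y'}n_\sigma(a,b)\,da\,db,\qquad T=\alpha\beta\sigma .$$
These ranges contribute at most $4\sum Q_\sigma$, summed over $\sigma=2^{-j}\sigma_0$, $j\ge0$. It suffices to prove
$$\sum_\sigma Q_\sigma\le C\sigma_0\,\alpha|X'|\,\beta|Y'|+O(\alpha^{-1/50}) \tag{10}$$
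with $C$ absolute, since summing (10) over $\alpha,\beta$ gives the lemma. Implied constants may depend on $b_0$, and $\epsilon>0$ is arbitrarily small.

*Range 1: $T\ge\alpha^{3/4}$.* By (9) and Theorem C5(a), $n_\sigma\le C(\alpha\beta\sigma^2+\alpha^{2/3})$. Hence
$$Q_\sigma\le C\sigma\,\alpha|X'|\,\beta|Y'|+C\alpha^{2/3}/T.$$
These terms sum to the main term of (10) plus $O(\alpha^{-1/12})$.

*Range 2: $\alpha^{1/20}\le T<\alpha^{3/4}$.* By Theorem C5(b), $n_\sigma\ll\alpha^\epsilon(\alpha\beta\sigma^2+1)$, so $Q_\sigma\ll\alpha^\epsilon(\sigma+1/T)$. Here $\sigma\ll\alpha^{-1/4}$, and the sum is $O(\alpha^{\epsilon-1/20})$.

*Range 3: $T\beta/\alpha\le\alpha^{-1/20}$.* By (9), $|k|$ lies within
$$w_k=8T^2/(\alpha\beta|k|)$$
of $a+b$ or $|a-b|$. For fixed $a$, each $k$ thus confines $b$ to a set of length $O(w_k)$. Only $k$ with $\big||k|-a\big|<2\beta$ occur, and for these $\sum1/|k|\ll\beta$. Hence $Q_\sigma\ll T\beta/\alpha$, and the sum is $O(\alpha^{-1/20})$.

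*Range 4: all other $\sigma$.* Here $\alpha^{-1/20}<T<\alpha^{1/20}$ and $\beta>\alpha^{9/10}$, and there are $O(\log\alpha)$ values of $\sigma$. Split $|k|^2$ into dyadic ranges $(M,2M]$ with $M\ll\alpha^2$. In each range, $w_k\le w:=8\alpha^{-9/5}M^{-1/2}$. Let $V$ be the $w$-neighborhood of $\{\sqrt n:n\in\mathbb Z,\ M<n\le2M\}$. By Plancherel and Theorem C5(c),
$$\|\widehat{1_V}\|_4^4=\big|\{v\in V^3:v_1+v_2-v_3\in V\}\big|\ll w^3M^\epsilon\big(M^2+wM^{7/2}\big)\ll\alpha^{-4}.$$
For any choice of signs, the Hölder and Hausdorff–Young inequalities give
$$\iint_{X'\times Y'}1_V(\pm a\pm b)\,da\,db\le\|\widehat{1_V}\|_4\,\|\widehat{1_{X'}}\|_2\,\|\widehat{1_{Y'}}\|_4\ll\alpha^{-3/2}\beta^{-3/4}.$$
Each pair $(a,b)$ allows $O(1)$ values of $|k|^2$ in (9), and each value comes from $O(\alpha^\epsilon)$ vectors $k$. Summing over $M$,
$$Q_\sigma\ll\alpha^{2\epsilon}\,\frac{\alpha\beta}{T}\,\alpha^{-3/2}\beta^{-3/4}\ll\alpha^{2\epsilon-1/5}.$$
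This proves (10). ∎

## C Auxiliary Results

**Theorem C1** (Jackson and Mauldin, 2002). *There is a subset of $\mathbb R^2$ that meets every isometric copy of $\mathbb Z^2$ in exactly one point.*

**Theorem C2** (Pippenger–Spencer; Kahn, 1996). *For every $n$ and $\epsilon>0$ there is $\epsilon'>0$ with the following property. If a finite multi-hypergraph has edges of size at most $n$, degrees at most $D$, and at most $\epsilon'D$ edges through any two vertices, then its edges split into at most $(1+\epsilon)D$ matchings.* See Theorem 2.4 of Kang et al. (2021) and the discussion after it.

**Theorem C3** (Ornstein and Weiss, 1980). *Outside a null set, the orbit relation of a nonsingular action of a countable amenable group is an increasing union of Borel equivalence relations with finite classes.*

**Theorem C4** (Bourgain and Gamburd, 2012, Theorem 1). *If $g_1,\dots,g_k\in\mathrm{SU}(2)$ have algebraic entries and generate a dense subgroup, then the operator $f\mapsto\sum_j\big(f(g_j\,\cdot)+f(g_j^{-1}\cdot)\big)$ on the mean zero functions in $L^2(\mathrm{SU}(2))$ has spectrum bounded above by a number less than $2k$.*

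**Theorem C5** (Lattice point estimates).

*(a) (Sierpiński, Landau) $\#\{k\in\mathbb Z^d:|k|\le t\}=|B_t|+O\big(1+t^{d-2+2/(d+1)}\big)$.*

*(b) (Divisor bound) An integer $n\ge1$ has $O_\epsilon(n^\epsilon)$ representations as a sum of two squares.*

*(c) (Robert and Sargos, 2006, Theorem 2) The number of integer quadruples in $(M,2M]^4$ with $|\sqrt{n_1}+\sqrt{n_2}-\sqrt{n_3}-\sqrt{n_4}|\le w$ is $O_\epsilon\big(M^\epsilon(M^2+wM^{7/2})\big)$.*

**Theorem C6** (Two classical facts on measure).

*(a) (F. Riesz) If $A\subset\mathbb R$ has finite measure and $0<\lambda<1$, the set of $v$ such that $|A\cap[v,v+h]|>\lambda h$ for some $h>0$ has measure $|A|/\lambda$.*

*(b) (Raikov) Nonempty compact sets $U,V\subset\mathbb R/2\pi\mathbb Z$ satisfy $|U+V|\ge\min(2\pi,|U|+|V|)$.*
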